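# Partial Least Squares and the Regularized Fisher Discriminant: A Sharp Square Root Law for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## 1 Synopsis and Outline

When there are many variables, Fisher's linear discriminant has to be regularized. One common remedy adds a ridge to the covariance matrix [9]. Another regresses the class labels on the data by partial least squares (PLS) and stops early [1]. PLS is a conjugate gradient method [19,7]. Faber [7] observed that with binary labels it starts at the difference of the class means and ends at the least squares direction. The ridge path joins the same two directions. Which method to use therefore depends on what happens between the endpoints.

Simulations have long suggested that the methods perform similarly in regression [8]. Rates for conjugate gradient estimators are known on smoothness classes [2,13]. PLS classifiers have been analyzed for fixed populations of curves [4,16], and the ridge classifier in a proportional limit [5].

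The closest earlier result is that of Hucker, Reiß and Stark [14], who compare interpolated conjugate gradient iterates with ridge regression. Their constant depends on the spectrum, and their transfer from training points to new points requires small effective rank. Gradient descent is known to match ridge regression within a constant, problem by problem [20], and one might expect the same of PLS.

This paper determines the worst case for discrimination. The statistical results concern two Gaussian classes with a common covariance and equal sample sizes. The dimension, the positive definite covariance and the direction of the mean difference are unrestricted.

1. For all data, the distance from a ridge discriminant to the nearest PLS discriminant is at most 35 times the speed of the ridge path in the logarithm of its parameter. Both are measured in the ridge norm.

2. Fix the Mahalanobis distance between the classes, and tune each method optimally for the population. With sample size of order $n$, the expected errors in excess of the Bayes error satisfy
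$$\text{excess error of PLS}\le C\sqrt{\text{excess error of ridge}+1/n}.$$
Thus PLS is consistent along every such sequence of problems on which ridge is consistent.

3. The square root cannot be improved, even if the number of components is chosen afterwards with knowledge of the truth.

4. Suppose the ridge parameter is fixed in advance. With any prescribed confidence, if ridge separates the classes by sufficiently many standard deviations, then PLS attains a fixed fraction of that separation. These constants depend only on the confidence level.

Section 2 sets up the problem. Sections 3 and 4 prove the first statement, and Sections 5, 6 and 7 prove the others. We summarize in Section 8. Two random matrix lemmas are proved in the appendices.

## 2 The Two Class Problem

We observe $n/2+1\ge2$ points from each of $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^p$. Write $\delta=\mu_1-\mu_2\ne0$ and $\|x\|_M^2=x^TMx$. Let $d$ be the difference of the sample means and $S$ the pooled covariance, which has $n$ degrees of freedom. A direction $w$ is judged by

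$$J(w)=\frac{\delta^Tw}{\|w\|_\Sigma},\qquad \ell(w)=1-\frac{J(w)}{\Delta},\qquad \Delta=\|\delta\|_{\Sigma^{-1}}.$$

Place the threshold at the overall sample mean, which is independent of $(d,S)$. Given $(d,S)$, the misclassification probability is then $\Phi\big(-\tfrac12J(w)(1+\tfrac1{n+2})^{-1/2}\big)$, where $\Phi$ is the normal distribution function. For fixed $\Delta$, its excess over the Bayes error $\Phi(-\Delta/2)$ lies between constant multiples of $\ell(w)$ and $\ell(w)+1/n$. We therefore work with $\ell$.

Let $V_k=\operatorname{span}\{d,Sd,\dots,S^{k-1}d\}$, and let $m$ be the largest dimension of these spaces. For $1\le k\le m$ and $\lambda>0$ define

$$w_k=\arg\min\{w^TSw:\ w\in V_k,\ d^Tw=1\},\qquad w(\lambda)=\frac{(S+\lambda)^{-1}d}{d^T(S+\lambda)^{-1}d}.$$

The total scatter matrix is $nS$ plus a multiple of $dd^T$, so it generates the same spaces $V_k$. PLS minimizes the residual sum of squares over $V_k$ [7]. Minimizing first with $d^Tx$ fixed shows that its solution is a positive multiple of $w_k$.

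A null vector of $S$ in $V_m$ is a multiple of the projection of $d$ on $\ker S$. Hence $S$ is positive definite on $V_m\cap d^\perp$. It follows that $w_k$ is unique and is continuous under shifts $S\to S+\epsilon$. In particular $w(\lambda)\to w_m$ as $\lambda\to0$.

Let $k(\lambda)$ be the first index minimizing $\|w_k-w(\lambda)\|_{S+\lambda}$, and put $k(0)=m$. This stopping rule uses only the data and $\lambda$. We compare the risks

$$R(\lambda)=E\,\ell(w(\lambda)),\qquad R_{\rm PLS}(\lambda)=E\,\ell(w_{k(\lambda)}).$$

For the statistical arguments take $\Sigma=\operatorname{diag}(\sigma_i)$ and represent $w$ by $y=\Sigma^{1/2}w$. We can write

$$S=\Sigma^{1/2}W\Sigma^{1/2},\qquad W=Z^TZ/n,\qquad d=\Delta\Sigma^{1/2}f,\qquad f=\beta+g .$$

Here $Z$ is an $n\times p$ standard Gaussian matrix and $\beta$ is a unit vector. The vector $g\sim N(0,\nu I)$ is independent of $Z$, with $\nu=4/((n+2)\Delta^2)$. Put $D=\lambda\Sigma^{-1}=\operatorname{diag}(D_i)$ and $B=W+D$. The ridge direction is then $B^{-1}f$, and

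$$\|w\|_{S+\lambda}=\|y\|_B,\qquad \ell=\tfrac12\big\|\,y/\|y\|-\beta\,\big\|^2 .$$

We use three standard Gaussian estimates. Their constants are absolute.

**G1.** A nonzero polynomial $q$ of degree at most two in Gaussian variables satisfies $P(|q|\le\eta^2E|q|)\le C\eta$ [3].

**G2.** There is $c_0\in(0,1/4]$ such that, if $0\preceq M\preceq I$ and $\operatorname{tr}M\le c_0n$, then $\|M^{1/2}(W-I)M^{1/2}\|\le1/2$ with probability at least $1-Ce^{-cn}$ [15].

**G3.** Let $z_j$ be the columns of $Z$ and let $h_j\ge0$. With probability at least $1-2e^{-n}$,
$$\Big\|\sum h_j(z_jz_j^T-I)\Big\|\le C\Big(\big(n\textstyle\sum h_j^2\big)^{1/2}+n\max h_j\Big).$$
This is Bernstein's inequality applied on a net of the sphere.

## 3 PLS as a Loaded String

In this section and the next, $S\succeq0$ and $d\ne0$ are arbitrary. Write $w=w(\lambda)$ and $\dot w=\lambda w'(\lambda)$.

**Lemma 1.** *We have $\|\dot w\|_{S+\lambda}=\max\{x^TSw:\ d^Tx=0,\ \|x\|_{S+\lambda}\le1\}$. Consequently, for every real $\gamma$,*

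$$\|\dot w\|_{S+\lambda}\le\|Sw-\gamma d\|_{(S+\lambda)^{-1}},\qquad \|\dot w\|_{S+\lambda}\le\|w\|_S. \tag{3.1}$$

*Proof.* The vector $(S+\lambda)w$ is a multiple of $d$. Differentiating shows that $(S+\lambda)\dot w-Sw$ is a multiple of $d$, and $d^T\dot w=0$. So $x^TSw=x^T(S+\lambda)\dot w$ for $x\perp d$. All the claims follow from Cauchy–Schwarz. ∎

The next lemma uses the classical correspondence between conjugate gradients, continued fractions and loaded strings [12,10], together with Jacobi's substitution.

**Lemma 2.** *Let $S\succ0$. There are numbers $1=y_0>\dots>y_m=0$ and a positive nondecreasing function $s$ on $(0,1)$, constant between consecutive $y_k$, with the following properties. If*

$$\bar s(y)=\frac1y\int_0^ys,\qquad \tau_k(y)=\int_{y_k}^y\frac1s,\qquad t_k=\tau_k(1),$$

*then $\int_0^1s=\|w\|_S^2$ and*

$$\|\dot w\|_{S+\lambda}^2\ge\int_0^1\frac{(s-\bar s)^2}{s}\,dy, \tag{3.2}$$

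$$\|w_k-w\|_{S+\lambda}^2=\frac1{t_k^2}\int_{y_k}^1\Big(\frac{\tau_k}{y}-\frac1s\Big)^2s\,dy. \tag{3.3}$$

*Proof.* Let $x_0=0,x_1,\dots,x_m$ be the conjugate gradient iterates for $Sx=d$. Put $r_j=d-Sx_j$ and $t_j=d^Tx_j$. The $t_j$ increase strictly, $x_j^TSx_k=t_{\min(j,k)}$, and $w_k=x_k/t_k$.

For $x\in V_m$ let $u_x$ be the piecewise linear function on $[0,t_m]$ with $u_x(t_j)=r_j^Tx$. Every piecewise linear function with these knots that vanishes at $t_m$ arises in this way. The residuals are orthogonal and the increments $x_{j+1}-x_j$ are $S$-orthogonal, so

$$d^Tx=u_x(0),\qquad \|x\|_S^2=\int (u_x')^2,\qquad \|x\|^2=\sum_{j<m}\frac{u_x(t_j)^2}{\|r_j\|^2}.$$

The function belonging to $w_k$ is $\phi_k(t)=(1-t/t_k)_+$.

Let $v=u_w$. Since $w$ minimizes $\|\cdot\|_{S+\lambda}$ subject to $d^Tw=1$, the slope of $v$ jumps by $\lambda v(t_j)/\|r_j\|^2$ at each interior knot. Reading this backwards from $v(t_m)=0$, and using $v(0)=1$, shows that $v$ is convex and strictly decreasing.

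For Lipschitz $\psi$ with $\psi(0)=0$, integration by parts in $((v\psi)')^2=v^2(\psi')^2+v'(v\psi^2)'$ gives

$$\int((v\psi)')^2+\lambda\sum_{j<m}\frac{(v\psi)(t_j)^2}{\|r_j\|^2}=\int v^2(\psi')^2. \tag{3.4}$$

Taking $\psi=\phi_k/v-1$ gives

$$\|w_k-w\|_{S+\lambda}^2=\int_0^{t_k}(\phi_k'-\phi_kv'/v)^2.$$

Next let $F(t)=\int_t^{t_m}(v')^2$, and take $\psi(0)=0$ and $\psi'=(vv'+F)/v^2$. This derivative vanishes on the last interval, so it is bounded. Put $M^2=\int(v'+F/v)^2$.

Let $x\perp d$ correspond to the piecewise linear interpolant of $v\psi$. Interpolation does not increase the left side of (3.4), so $\|x\|_{S+\lambda}\le M$. Since $v'$ is constant between knots,

$$x^TSw=\int(v\psi)'v'=\int\psi'(vv'+F)=M^2.$$

Lemma 1 gives $\|\dot w\|_{S+\lambda}\ge M$. Finally substitute $y=v(t)$ and $s(y)=-v'(t)$, with $y_k=v(t_k)$. Then $F/v=\bar s$ and $\phi_k=\tau_k/t_k$, and the stated formulas follow. ∎

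## 4 The Distance from Ridge to PLS

**Theorem 1.** *For every $S\succeq0$, $d\ne0$ and $\lambda>0$,*

$$\|w_{k(\lambda)}-w(\lambda)\|_{S+\lambda}\le35\,\|\lambda w'(\lambda)\|_{S+\lambda}.$$

By continuity we may assume $S\succ0$. Scaling $S$ and $\lambda$ together, we may also assume $\int_0^1s=1$. Then $\bar s\le1$, and Chebyshev's integral inequality gives

$$\int_0^1 us\le\int_0^1u\quad\text{for nonincreasing }u\ge0. \tag{4.1}$$

We need one more lemma. Put $Q_-=\int(1-s)_+^2$, $Q_+=\int(s-1)_+^2/s$ and $Q=Q_-+Q_+$.

**Lemma 3.** $Q\le3\|\dot w\|_{S+\lambda}^2$.

*Proof.* Choose $a$ so that $s<1$ on $(0,a)$ and $s\ge1$ on $(a,1)$. If $a=0$ then $s=1$ and $Q=0$. Otherwise split the integral in (3.2) at $a$ into $M_-+M_+$. Since $\bar s\le1$, we have $Q_+\le M_+$.

The identity $(y\bar s^2)'=2s\bar s-\bar s^2$ gives

$$Q_-=\int_0^a(s-\bar s)^2+a(1-\bar s(a))^2.$$

The first term is at most $M_-$. For the second, Cauchy–Schwarz and (4.1) with $u=\min(a^{-2},y^{-2})$ give

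$$(1-\bar s(a))^2=\Big(\int_a^1\frac{s-\bar s}{y}\Big)^2\le M_+\int_a^1\frac{s}{y^2}\le\frac{2M_+}{a}.$$

Hence $Q\le M_-+3M_+$. ∎

*Proof of Theorem 1.* Let $k$ be the first index such that $y_k\le1/2$ and $s<1/2$ on $(0,y_k)$. The index $m$ qualifies. By Cauchy–Schwarz, $t_k\ge\int_{1/2}^1 1/s\ge1/4$.

Suppose first that $s\ge1/2$ on $(y_k,1)$. Write

$$\frac{\tau_k(y)}y-\frac1{s(y)}=\frac1y\int_{y_k}^y\Big(\frac1{s(x)}-\frac1{s(y)}\Big)dx-\frac{y_k}{y\,s(y)}.$$

This is a difference of nonnegative terms, so its square is at most the sum of their squares. The second term contributes at most $2y_k\le8Q_-$ to the integral in (3.3).

The first term is at most $u(y)+(1-1/s(y))_+$, where $u(y)=(2/y)\int_0^y(1-s)_+$ is nonincreasing. By (4.1) and Hardy's inequality, $\int u^2s\le16Q_-$. So the first term contributes at most $(4\sqrt{Q_-}+\sqrt{Q_+})^2\le17Q$. Thus

$$\|w_k-w\|_{S+\lambda}^2\le25Q/t_k^2\le400Q.$$

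In the remaining case $s$ equals some $s_0<1/2$ on $(y_k,y_{k-1})$. Minimality of $k$ gives $y_{k-1}>1/2$, so $Q\ge1/8$. By (3.3),

$$\|w_k-w\|_{S+\lambda}^2\le\frac1{t_k}+\int_{y_k}^1\frac{\tau_k^2}{t_k^2}\frac{s}{y^2}\,dy.$$

The integral over $(1/2,1)$ is at most 4. On $(y_k,1/2)$ we have $\tau_k\le\min(t_k,y/s_0)$, so that part is at most $2/t_k$. The total is at most $16\le128Q$.

In both cases Lemma 3 finishes the proof, since $1200<35^2$. ∎

## 5 The Square Root Law

In Sections 5 and 6 and Appendix A, the symbols $\lesssim$ and $\asymp$ hide constants depending only on $\Delta$. Since $\ell\le2$, we may assume that $n$ exceeds any such constant. Define

$$h_i(\kappa)=\frac{\sigma_i}{\sigma_i+\kappa},\qquad N_1(\kappa)=\sum h_i(\kappa),\qquad N_2(\kappa)=\sum h_i(\kappa)^2,$$

and let $\kappa_0=\inf\{\kappa>0:N_1(\kappa)\le c_0n\}$.

**Theorem 2.** *In the model of Section 2, if $\lambda>0$ and $\lambda\ge\kappa_0$, then*

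$$R_{\rm PLS}(\lambda)\lesssim R(\lambda)+\frac{N_1(\lambda)+1}{n}.$$

*Proof.* Put $\bar B=I+D$, so that $\operatorname{tr}\bar B^{-1}=N_1(\lambda)$. By G2 we may discard an event of probability $O(1/n)$ and assume $B\succeq\bar B/2\succeq I/2$. Let

$$y=B^{-1}f,\qquad \bar y=\bar B^{-1}f,\qquad X=\|(W-I)\bar y\|_{\bar B^{-1}}/\|\bar y\|.$$

Since $\bar y$ is independent of $W$, we have $EX^2\le(N_1+1)/n$. The identities $\bar B(\bar y-y)=(W-I)y$ and $B(\bar y-y)=(W-I)\bar y$ give

$$\|(W-I)y\|_{\bar B^{-1}}=\|\bar y-y\|_{\bar B}\le2X\|\bar y\|.$$

If $X>1/4$, the loss is at most $32X^2$. Otherwise $\|\bar y\|\le2\|y\|$.

Let $y'$ represent $w_{k(\lambda)}$, scaled so that $f^Ty'=f^Ty$. Theorem 1 and (3.1) give $\|y'-y\|_B\le35\big\|Wy-\|y\|f\big\|_{B^{-1}}$. Since

$$Wy-\|y\|f=(W-I)y+(y-\|y\|\beta)-\|y\|g,$$

we obtain

$$\ell(w_{k(\lambda)})\lesssim\ell(w(\lambda))+\frac{\|y'-y\|^2}{\|y\|^2}\lesssim\ell(w(\lambda))+X^2+\|g\|_{\bar B^{-1}}^2 .$$

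The last term has mean $\nu N_1$. ∎

The variance of ridge is governed by $N_2$, which can be far smaller than $N_1$. The main theorem removes both the term $N_1$ and the restriction on $\lambda$.

**Theorem 3.** *In the model of Section 2 there is a constant $C$, depending only on $\Delta$, such that*

$$\inf_{\lambda\ge0}R_{\rm PLS}(\lambda)\le C\Big(\inf_{\lambda>0}R(\lambda)+\frac1n\Big)^{1/2}.$$

The proof rests on two lemmas. For $T\succ0$ put $|T|^2=\|T\beta\|^2+\|T\|_F^2/n$ and

$$\rho(T)=\min_{c>0}\Big(\|cT\beta-\beta\|^2+\frac{c^2}n\|T\|_F^2\Big)=1-\frac{(\beta^TT\beta)^2}{|T|^2}.$$

Write $\rho_\kappa=\rho(\operatorname{diag}h_i(\kappa))$. For $\kappa\ge\kappa_0$ the second formula gives

$$N_2(\kappa)\le2n\rho_\kappa. \tag{5.1}$$

**Lemma 4.** *For $\kappa,L>0$ we have $\rho_{L\kappa}\le4\max(L,1/L)^2\rho_\kappa$.*

*Proof.* We may assume $\rho_\kappa\le1/4$. The minimizing $c$ is then at least $1/2$, and replacing it by $\max(c,1)$ at most quadruples the objective. For $c\ge1$ put $c'=1+L(c-1)$, $h=h_i(\kappa)$ and $h'=h_i(L\kappa)$. Then

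$$c'h'-1=\frac{Lh'}{h}(ch-1),\qquad \frac{Lh'}h\le\max(L,1),\qquad c'h'\le\max(L,1/L)\,ch.$$

Insert these in the definition of $\rho_{L\kappa}$. ∎

**Lemma 5.** *Let $\lambda>0$ and $\kappa=\max(\lambda,\kappa_0)$. Then $\rho_\kappa\lesssim R(\lambda)+1/n$. There is an absolute $c_1>0$ such that, if $\lambda\ge\kappa_0$ or $N_2(\kappa_0)\le c_1n$, then also $R(\lambda)\lesssim\rho_\kappa+1/n$.*

This lemma concerns only the ridge discriminant. It is proved in Appendix A.

*Proof of Theorem 3.* Fix $\lambda>0$, and put $\kappa=\max(\lambda,\kappa_0)$, $\epsilon=\rho_\kappa$ and $L=\epsilon^{-1/4}$. By Lemma 5 it suffices to find a PLS risk of order $\sqrt\epsilon+1/n$. We may assume $8\sqrt\epsilon\le c_1$.

Suppose $\kappa_0\le\kappa/L$. For $\sigma_i\le\kappa_0$ we have $h_i(L\kappa)\le2h_i(\kappa_0)/L^2$. There are at most $2c_0n\le n$ other indices. Cauchy–Schwarz and (5.1) give

$$N_1(L\kappa)\le2n/L^2+\sqrt{nN_2(\kappa)}\lesssim n\sqrt\epsilon .$$

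Lemmas 4 and 5 give $R(L\kappa)\lesssim\sqrt\epsilon+1/n$. Theorem 2 at $L\kappa$ now gives the required bound.

Suppose instead $\kappa_0>\kappa/L$. Lemma 4 gives $\rho_{\kappa_0}\le4\sqrt\epsilon$, so $N_2(\kappa_0)\le c_1n$ by (5.1). Lemma 5 gives $R(\lambda')\lesssim\sqrt\epsilon+1/n$ for all $0<\lambda'<\kappa_0$. As $\lambda'\to0$ we have $w(\lambda')\to w_m$. By bounded convergence the same bound holds for $R_{\rm PLS}(0)$. ∎

## 6 The Square Root is Attained

**Theorem 4.** *Fix $\Delta>0$. In the model of Section 2 let*

$$\Sigma=\operatorname{diag}(1+\theta,\,1-\theta,\,\theta^4I_q),\qquad q=\lceil n/\theta^2\rceil,\qquad \beta=(1,1,0,\dots,0)/\sqrt2 .$$

*For each sufficiently small $\theta>0$, and all sufficiently large $n$ depending on $\theta$ and $\Delta$,*

$$R(\theta)\lesssim\theta^4,\qquad E\min_k\ell(w_k)\gtrsim\theta^2 .$$

*Proof.* For large $n$ we have $N_1(\theta)/n\le2\theta\le c_0$ and $N_2(\theta)/n\le2\theta^4$. The choice $c=1+\theta$ gives $\rho_\theta\lesssim\theta^4$, and Lemma 5 proves the first claim.

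For the second, fix $\theta$ and let $n\to\infty$. All limits are in probability. Rescale $d$ to $\Sigma^{1/2}f$, and put $b=\lim n\nu=4/\Delta^2$. Call the first two coordinates the head and the rest the tail. The angle between a vector and the line through $\beta$ is at least the corresponding angle for its head.

*One component.* The head of $\Sigma^{1/2}d$ tends to $(1+\theta,1-\theta)/\sqrt2$. Hence $\ell(w_1)\gtrsim\theta^2$.

*Two components.* With $m_j=d^TS^jd$, the vector $w_2$ is proportional to $d-\gamma Sd$, where

$$\gamma=\frac{m_0m_2-m_1^2}{m_0m_3-m_1m_2}.$$

Put $a_j=\lim d^T\Sigma^jd$. We have $\operatorname{tr}\Sigma/n\to\theta^2$ and $\operatorname{tr}\Sigma^2/n\to\theta^6$. Wick's formula gives

$$m_0\to a_0,\quad m_1\to a_1,\quad m_2\to a_2+\theta^2a_1,\quad m_3\to a_3+2\theta^2a_2+(\theta^4+\theta^6)a_1,$$

the variances being $O(1/n)$ by the Gaussian Poincaré inequality. Up to $O(\theta^4)$ these limits are $1+b\theta^2$, $1+\theta^2$, $1+4\theta^2$ and $1+8\theta^2$. Thus

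$$\gamma\to\frac{b+2}{b+3}+O(\theta^2),$$

and this limit lies in $[5/8,2]$ for small $\theta$. The head coordinates of $\Sigma^{1/2}(d-\gamma Sd)$ are $\sigma_i(1-\gamma\sigma_i)/\sqrt2+o(1)$. They are bounded and differ by $\sqrt2\,\theta(1-2\gamma)+o(1)$. Hence $\ell(w_2)\gtrsim\theta^2$.

*Three or more components.* Form $A$ by appending the row $d^T/\sqrt{n\nu}$ to $Z\Sigma^{1/2}/\sqrt n$, and let $e$ be the last unit vector. As in Section 2, the minimizer $x$ of $\|Ax-e\|$ over $V_k$ is a positive multiple of $w_k$.

Split $A=[A_h,A_t]$ into head and tail. The entries of $A_t$ are independent $N(0,\theta^4/n)$. By the usual bounds on extreme Gaussian singular values, with probability tending to one the spectrum of $A_tA_t^T$ lies in $\theta^2[1-3\theta,1+3\theta]$. So does that of $AA^T$, apart from two eigenvalues $\omega_1,\omega_2\ge1/4$. The residual polynomial

$$(1-z/\theta^2)(1-z/\omega_1)(1-z/\omega_2)$$

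shows that $\|Ax-e\|\le3\theta$ simultaneously for all $k\ge3$.

The Gram matrix of $[A_h,e]$ has a limit whose least eigenvalue is $\gtrsim1$. Therefore

$$1+\|x_h\|\lesssim\|A_hx_h-e\|\le3\theta+2\theta\|x_t\|.$$

For small $\theta$, the tail of $\Sigma^{1/2}x$ thus has norm $\theta^2\|x_t\|\gtrsim\theta\|x_h\|$. Hence $\ell(w_k)\gtrsim\theta^2$ for all $k\ge3$. ∎

## 7 Separation Far from the Bayes Rule

Theorem 3 is informative when ridge is close to the Bayes rule. In high dimension a classifier can also be very accurate while $J(w)$ is a tiny fraction of $\Delta$. Theorem 1 covers this case as well.

**Theorem 5.** *For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, with the following property. In the model of Section 2, for any fixed $\lambda>0$, with probability at least $1-\eta$,*

$$J(w(\lambda))\ge C_\eta\quad\Longrightarrow\quad J(w_{k(\lambda)})\ge J(w(\lambda))/C_\eta .$$

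Write $X\lesssim_PY$ if for each $\eta$ there is a constant $C$, depending only on $\eta$, such that $P(X>CY)\le\eta$. The next lemma is proved in Appendix B.

**Lemma 6.** *Let $D\succ0$ be diagonal and let $f\ne0$ be fixed. Put $B=W+D$, $y=B^{-1}f$ and $\varphi=1+\operatorname{tr}B^{-1}/n$. Then*

$$y^TWy\lesssim_P\|y\|^2/\varphi^2,\qquad \|B^{-1}\|\lesssim_P\varphi^2 .$$

*Proof of Theorem 5.* Put $w=w(\lambda)$ and $x=w_{k(\lambda)}-w$. Apply Theorem 1, then (3.1), then Lemma 6 conditionally on $d$:

$$\|x\|_{S+\lambda}\le35\|w\|_S\lesssim_P\|w\|_\Sigma/\varphi .$$

Hence $\|x\|_\Sigma\le\|B^{-1}\|^{1/2}\|x\|_{S+\lambda}\lesssim_P\|w\|_\Sigma$.

Given $S$, the mean of $\|d-\delta\|^2_{(S+\lambda)^{-1}}$ is at most $4\varphi$. Since $d^Tx=0$,

$$|\delta^Tx|=|(d-\delta)^Tx|\lesssim_P\sqrt\varphi\,\|x\|_{S+\lambda}\lesssim_P\|w\|_\Sigma .$$

So for some $C$ depending only on $\eta$, with probability at least $1-\eta$, we have $\delta^Tw_{k(\lambda)}\ge(J(w)-C)\|w\|_\Sigma$ and $\|w_{k(\lambda)}\|_\Sigma\le C\|w\|_\Sigma$. Take $C_\eta=2C$. ∎

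## 8 Summary

Wherever the ridge path moves slowly, a PLS iterate is nearby. For two equally sampled Gaussian classes with a common covariance and a fixed Mahalanobis distance, this determines the worst case exponent. Up to a constant and a term of order $n^{-1/2}$, the excess error of PLS is at most the square root of that of ridge. A covariance with three distinct eigenvalues attains this bound. Large separations are preserved within a constant factor, with any prescribed confidence.

These results assume exact arithmetic. Theorem 3 compares optimally tuned methods and does not analyze cross-validation. We make no claim about how much better than ridge PLS can be.

## Appendix A - The risk of the ridge discriminant

We prove Lemma 5. The idea that many small eigenvalues act as an additional ridge comes from work on benign overfitting; see [18]. Here we need a version for a loss that ignores scale.

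Write $a=\lambda/\kappa\le1$ and $h_i=h_i(\kappa)=a/(a+D_i)$. For a set $\Gamma$ of column indices put

$$H_\Gamma=\Big(I+\sum_{j\notin\Gamma}\frac{z_jz_j^T}{nD_j}\Big)^{-1},\qquad H=H_\emptyset .$$

**Step 1: averaging over $g$.** Fix $T\succ0$ and let $Y=T(\beta+g)$. Its loss is at most $2\|cY-\beta\|^2$ for every $c>0$. So its mean loss is $\lesssim\rho(T)$.

With $P=I-\beta\beta^T$, its loss is at least $\|PY\|^2/(2\|Y\|^2)$. By G1 and Markov's inequality, its mean loss is at least a constant times

$$\frac{E\|PY\|^2}{E\|Y\|^2}\ge1-\frac{(\beta^TT\beta)^2}{\|T\beta\|^2+\nu\|T\|_F^2}-\nu .$$

Since $\nu\asymp1/n$, we conclude that

$$R(\lambda)\lesssim E\rho(B^{-1})\lesssim R(\lambda)+1/n. \tag{A.1}$$

**Step 2: bounds on $H$.** At most $n/2$ indices have $\sigma_j>\kappa$, and the others satisfy $1/D_j\le2h_j/a$. By G3, with probability at least $1-2e^{-n}$,

$$H\text{ has at least }n/2\text{ eigenvalues}\ \ge ca. \tag{A.2}$$

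Under the extra hypothesis of Lemma 5 we also have, with probability at least $1-6e^{-n}$,

$$\|H_\Gamma\|\le Ca\quad\text{for all }|\Gamma|\le2. \tag{A.3}$$

This is immediate if $a=1$. Otherwise $\sum h_j=c_0n$ and $\sum h_j^2\le c_1n$. The indices with $h_j\le\sqrt{c_1}$ then have total weight at least $(c_0-\sqrt{c_1})n$. For small $c_1$ they can be split into three groups, each of weight at least $c_0n/4$. By G3 each group satisfies $\sum h_jz_jz_j^T\succeq(c_0n/8)I$. Every $\Gamma$ with $|\Gamma|\le2$ misses one group, and $1/D_j\ge h_j/a$. This proves (A.3).

**Step 3: a variance bound for every $\lambda$.** We claim that for each $i$, with probability at least $1/2$,

$$(B^{-1})_{ii}\ge c\,h_i\,\beta^TB^{-1}\beta. \tag{A.4}$$

We may assume $\beta\ne\pm e_i$. Let $e_i,\beta'$ be an orthonormal basis of $\operatorname{span}\{e_i,\beta\}$, and let the columns of $U$ complete it to an orthonormal basis. Let $K$ be the $2\times2$ Schur complement of $B$ on this plane. Then

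$$\beta^TB^{-1}\beta\le\operatorname{tr}K^{-1}=(B^{-1})_{ii}(1+K_{11}/K_{22}).$$

Put $H'=(I+ZU(U^TDU)^{-1}U^TZ^T/n)^{-1}\succeq H$. Completing squares, and using $U^TDe_i=0$, gives

$$K_{11}=D_i+\|z_i\|_{H'}^2/n,\qquad K_{22}\ge\|Z\beta'+ZUx_0\|_{H'}^2/n$$

for a deterministic vector $x_0$. Condition on $ZU$, and apply Markov's inequality to $K_{11}$ and G1 to the bound on $K_{22}$. Together with (A.2), this gives $K_{11}/K_{22}\lesssim1+D_i/a=1/h_i$ with probability at least $1/2$. The claim follows.

Let $X$ be the sum of $h_i^2/n$ over the indices satisfying (A.4). Then $X\le1$, and the second formula for $\rho$ gives $\rho(B^{-1})\ge c^2X/(1+c^2X)$. Hence

$$E\rho(B^{-1})\gtrsim N_2(\kappa)/n. \tag{A.5}$$

If the extra hypothesis fails, the right side is at least $c_1$. Since $\rho_\kappa\le1$, (A.1) proves the lemma in that case.

**Step 4: diagonal approximation.** Assume the extra hypothesis, and let $\Omega$ be the event that (A.2) and (A.3) hold. Put

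$$\omega=\operatorname{tr}H/n,\qquad T=(\omega+D)^{-1},\qquad F=B^{-1}-T.$$

On $\Omega$ we have $\omega\asymp a$, so $\rho(T)=\rho_{\lambda/\omega}\asymp\rho_\kappa$ by Lemma 4. Schur complements give, for $i\ne j$,

$$(B^{-1})_{ii}=\frac1{D_i+z_i^TH_{\{i\}}z_i/n},\qquad (B^{-1})_{ij}=-(B^{-1})_{ii}\frac{z_i^TH_{\{i,j\}}z_j/n}{D_j+z_j^TH_{\{i,j\}}z_j/n}.$$

For $|\Gamma|\le2$, the event $\Omega$ implies that $H_\Gamma$ has norm at most $Ca$ and at least $n/2$ eigenvalues $\ge ca$. This larger event is independent of the columns in $\Gamma$. Conditioning on the other columns gives the following $L^6$ bounds on $\Omega$.

- The quantities $z_i^TH_{\{i,j\}}z_j/n$ and $z_i^TH_{\{i\}}z_i/n-\omega$ are $O(a/\sqrt n)$. For the second we use $0\le\operatorname{tr}(H_{\{i\}}-H)\le\|H_{\{i\}}\|$.
- For $j\in\Gamma$, the reciprocal of $D_j+z_j^TH_\Gamma z_j/n$ is $O(1/(a+D_j))$. Indeed the quadratic form dominates $ca\chi^2_{n/2}/n$.

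Hölder's inequality now yields, for all $i,j$,

$$E\,1_\Omega F_{ij}^2\lesssim\frac{h_i^2}{n(a+D_j)^2}.$$

Changing the sign of a column of $Z$ preserves $\Omega$ and $\omega$, so $E1_\Omega F^2$ is diagonal. Therefore $E1_\Omega F^2\preceq C(N_2/n)(a+D)^{-2}$. With $|F|$ defined by the same formula as $|T|$, this gives

$$E\,1_\Omega|F|^2/|T|^2\lesssim N_2(\kappa)/n.$$

Finally, $\sqrt{\rho(T)}$ is the sine of the angle between $(T\beta,T/\sqrt n)$ and $(\beta,0)$. Thus $\big|\sqrt{\rho(B^{-1})}-\sqrt{\rho(T)}\big|\le|F|/|T|$. Each of $E\rho(B^{-1})$ and $\rho_\kappa$ is therefore $\lesssim$ the other plus $(N_2+1)/n$. We absorb $N_2/n$ by (5.1) in one direction and by (A.5) in the other. Lemma 5 follows from (A.1). ∎

## Appendix B - Two estimates for a shifted Wishart matrix

We prove Lemma 6, keeping the notation $H_\Gamma$ and $H$.

**The first estimate.** Let $z^T$ be the first row of $Z$. Put

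$$G=(B-zz^T/n)^{-1},\qquad e=Gf/\|Gf\|,\qquad P=I-ee^T,\qquad \Psi=n+\operatorname{tr}PGP.$$

All of these are independent of $z$. The Sherman–Morrison formula gives

$$\frac{n\,e^Ty}{z^Ty}=\frac{n+z^TPGz}{e^Tz}.$$

The numerator on the right has conditional mean $\Psi$, and $e^Tz$ is standard normal. By G1, $|z^Ty|\lesssim_Pn\|y\|/\Psi$. Given $W$, the vector $Zy$ is uniform on a sphere of squared radius $ny^TWy$. Hence $y^TWy\lesssim_P(z^Ty)^2$.

It remains to show that $n\varphi\lesssim_P\Psi$. Since $(e^Tz)e=z-Pz$, $z^TB^{-1}z\le n$ and $B^{-1}\preceq G$,

$$\operatorname{tr}B^{-1}\le\operatorname{tr}PGP+\frac{2n+2z^TPGPz}{(e^Tz)^2}\lesssim_P\Psi .$$

**The second estimate.** Let $\mu=\operatorname{tr}H=n-p+\operatorname{tr}DB^{-1}$. Append an independent Gaussian row $z^T$ to $Z$, keeping the divisor $n$, and let $H^+$ be the enlarged version of $H$. Its trace is at most $\mu+1$, and its last diagonal entry is $(1+z^TB^{-1}z/n)^{-1}$. By exchangeability, the ratio of this entry to the trace has mean $1/(n+1)$. Two applications of Markov's inequality give

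$$n/(\mu+1)\lesssim_P\varphi. \tag{B.1}$$

Since $\|B^{-1}\|\le n\varphi$, this settles the event $\mu<20$. On its complement it suffices to prove $\|B^{-1}\|\lesssim_Pn^2/\mu^2$.

We use the expansion that underlies determinantal sampling [17]. Let $W_\Gamma$ and $D_\Gamma$ denote principal submatrices, and put

$$\pi_\Gamma=\frac{\det D_{\Gamma^c}\,\det W_\Gamma}{\det B},\qquad T_\Gamma=\frac{\det D_{\Gamma^c}\,\operatorname{adj}W_\Gamma}{\det B}\succeq0,$$

where $T_\Gamma$ is padded with zeros and $T_\emptyset=0$. Expanding $\det(W+D)$ gives $\sum\pi_\Gamma=1$. Differentiating that expansion gives $\sum T_\Gamma=B^{-1}$. The same identity with $D/2$ in place of $D$ gives

$$\sum_\Gamma2^{|\Gamma|}T_\Gamma=\det(2I-H)\,(W+D/2)^{-1}\preceq2^{n+1}e^{-\mu/2}B^{-1}.$$

Let $j=\lceil\mu/2\rceil+2$. For $\mu\ge20$, the terms $T_\Gamma$ with $|\Gamma|>n-j$ sum to at most $8(2/e)^{\mu/2}B^{-1}\preceq B^{-1}/2$. Therefore

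$$\|B^{-1}\|\le\frac8{\mu^2}\sum_{1\le|\Gamma|\le n-2}(n-|\Gamma|)^2\,\pi_\Gamma\,\|W_\Gamma^{-1}\|. \tag{B.2}$$

Fix such a $\Gamma$ and let $r=|\Gamma|$. Write the corresponding columns as $Z_\Gamma=\sqrt n\,UW_\Gamma^{1/2}$, where $U$ is a uniform orthonormal frame independent of $W_\Gamma$. The determinant lemma gives

$$\pi_\Gamma=\frac{\det H_\Gamma}{\det\big(W_\Gamma^{-1/2}D_\Gamma W_\Gamma^{-1/2}+U^TH_\Gamma U\big)}.$$

By the rotation invariance of $U$, the mean of $\pi_\Gamma$ given $W_\Gamma$ is a nonincreasing function of the eigenvalues of $D_\Gamma^{1/2}W_\Gamma^{-1}D_\Gamma^{1/2}$. Averaging over the eigenvectors of $W_\Gamma$ then gives a nondecreasing function of the ordered eigenvalues of $W_\Gamma$.

The ordered eigenvalues of a standard Wishart matrix are associated: any two nondecreasing functions of them have nonnegative covariance [6]. Hence

$$E\,\pi_\Gamma\|W_\Gamma^{-1}\|\le E\pi_\Gamma\;E\|W_\Gamma^{-1}\|.$$

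For $r\ge2$ and $t\ge1$, Proposition A.3 of [11] gives

$$P\Big(\|Z_\Gamma^\dagger\|\ge\frac{t\,e\sqrt n}{n-r+1}\Big)\le t^{-(n-r+1)}.$$

Integrating gives $E\|W_\Gamma^{-1}\|\le Cn^2/(n-r)^2$. This also holds for $r=1$, where the mean is $n/(n-2)$. So the sum in (B.2) has mean at most $Cn^2$. Markov's inequality and (B.1) complete the proof. ∎
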